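\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\oo}{o_{\eps}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Classical Capacity of Compound Measurement Channels: Single-Letter for Two Branches, Uncomputable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classical capacity of finite compound quantum channels whose branches break entanglement, with entangled codewords allowed. One such branch has a single-letter capacity, and so does every pair. We show that for three branches, each of them merely a measurement, no algorithm approximates the capacity within any fixed additive error. If any finite number of measurements is allowed, then for every $\eps\in(0,1)$ it is undecidable whether the capacity is at most $\eps$ or at least $1/\eps$. In both results the dimensions are part of the input. Both carry over to averaged channels. The proofs start from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick, and rest on a rigidity theorem for an entropic uncertainty relation with three measurements.
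\end{abstract}

\section{Introduction}
This paper concerns the classical capacity of a compound quantum channel, that is, of a memoryless channel about which sender and receiver know only that it lies in a given set of branches. Bjelakovi\'c and Boche \cite{bb} determined the product state capacity of such channels and expressed the full capacity as its regularization. They justified the regularization by Hastings' counterexample to additivity \cite{hastings}, a difficulty that is present even when the channel is known.

This leaves open how much difficulty is caused by the channel uncertainty itself. For classical and classical-quantum channels it causes very little: one inserts an infimum over the branches into the formula for a known channel. The next class to consider is that of entanglement-breaking channels, for which a known channel still has a single-letter capacity \cite{shor-eb}. Its simplest members are measurements. Here the sender prepares quantum systems, and the receiver reads a detector whose setting is fixed but unknown.

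We show that inserting the infimum remains correct for two settings, and that for three settings no computable formula exists. With more settings, no algorithm can even tell an almost useless channel from one of very large capacity. The dimensions in these statements are finite but unbounded. The mechanism is that a good codeword for three suitable measurements must essentially consist of maximally entangled pairs joining the channel uses. These pairs form a graph of arbitrary size, and the rate of the code detects its short cycles.

Section \ref{sec:overview} reviews earlier work, and Section \ref{sec:def} gives the definitions and main theorems. Section \ref{sec:construction} builds three measurements from a Turing machine. Section \ref{sec:rigidity} proves the rigidity theorem, which is the core of the argument. The direct part and the converse for three branches follow in Section \ref{sec:three}. Section \ref{sec:amplify} amplifies the gap, and Section \ref{sec:averaged} treats averaged channels.

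\subsection{Notation}
Hilbert spaces are complex and finite-dimensional, and $\log$ is the binary logarithm. Entropy and mutual information are denoted by $H$ and $I$. For a family $(X_v)$ of random variables, $X_S$ is the subfamily indexed by $S$. We write $S\sim s$ for a random set that contains each element of the ground set independently with probability $s$. Entropies such as $H(X_S)$ are evaluated for fixed $S$, and $\E$ averages afterwards. The indicator of an event is $\idn\{\cdot\}$.

\section{Short Overview of Earlier Results}\label{sec:overview}
The capacity of classical compound channels is given by a single-letter max-min formula \cite{bbt,wolfowitz}. The product state capacity of finitely many quantum branches was found by Datta and Dorlas \cite{dd}, and that of arbitrary sets of branches in \cite{bb}. Dorlas and Morgan \cite{dm} showed that it equals the full capacity for depolarizing branches.

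Schwonnek \cite{schwonnek} proved that optimal linear entropic uncertainty relations for two projective measurements are additive. He also records G\"uhne's observation that additivity fails for the three Pauli measurements. This is the earliest sign known to us of the threshold between two and three.

Uncomputability of capacities is known for finite-state channels \cite{epg} and for classical compound channels with infinitely many branches \cite{bsp}. Recently it has been established for single memoryless quantum channels. Xiao \cite{xiao} proved that the quantum capacity cannot be approximated within one qubit. As reported in \cite[Sec.~1]{wydaeghe}, the classical capacity of a general quantum channel can be any nonnegative lower semicomputable number. These results do not apply to our branches, whose quantum capacity is zero and whose classical capacity is computable.

The closest work in method is \cite{xiao}. It also starts from the subgroup tests of \cite{bclv,bcv}, lets the channel uses supply the points of a finite action, encodes the test by local colours, and recovers matchings from predictions at varying sampling densities. It works with an entropy difference of two channels with classical input, for which noncommuting outputs are essential. Our outputs are classical, and the matchings have to be forced by complementarity at the input.

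\section{Compound Measurement Channels}\label{sec:def}
A \emph{compound channel} is here a finite family $T=\{\mathcal N_t\}$ of quantum channels with common input and output spaces. Its capacity $C(T)$ is the supremum of the rates of codes whose error tends to zero on every $\mathcal N_t^{\otimes n}$. Codewords may be entangled, and neither encoder nor decoder depends on $t$. With $\chi$ the Holevo information and $T^n:=\{\mathcal N_t^{\otimes n}\}$, the coding theorem of \cite{bb} gives
\begin{equation}\label{eq:capacity}
C(T)=\sup_{n}\frac1n C_1(T^n),\qquad C_1(T):=\max_{\{p_j,\rho_j\}}\min_t\chi(\{p_j,\mathcal N_t(\rho_j)\}).
\end{equation}
By Carath\'eodory's theorem $C_1$ is a maximum over ensembles of bounded size, so it is computable.

A \emph{measurement channel} performs a POVM with finitely many outcomes and outputs the result. An \emph{entanglement-breaking channel} is a measurement followed by a state preparation. All POVMs constructed below have algebraic matrix entries, so they have finite descriptions.

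The case of two branches needs only the two-sided conditioning of Csisz\'ar and K\"orner \cite{ck}. It is a capacity counterpart of \cite{schwonnek}, and we include it to locate the threshold.

\begin{theorem}\label{thm:two}
If $T$ consists of two entanglement-breaking channels, then $C(T)=C_1(T)$.
\end{theorem}
\begin{IEEEproof}
Let $M$ label an ensemble on $n$ inputs. Let $Y_{t,i}$ and $B_{t,i}$ be the measurement outcome and the output of branch $t$ at position $i$. The variable $U_i:=(M,Y_{1,<i},Y_{2,>i})$ labels an ensemble on input $i$. The chain rule, applied forwards for $t=1$ and backwards for $t=2$, and data processing give
\[I(M;B_{t,1}\ldots B_{t,n})\le\sum_i I(U_i;B_{t,i}).\]
For uniform $i$, the ensemble labelled by $(i,U_i)$ has on either branch a Holevo information of at least $1/n$ times the right side. Hence $C_1(T^n)\le nC_1(T)$.
\end{IEEEproof}

Our main results are the following two theorems.

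\begin{theorem}\label{thm:three}
From a Turing machine and an integer $\Gamma\ge1$ one can compute a compound channel $T$ of three measurement channels and an integer $R\ge0$ such that $C(T)\ge R+\Gamma$ if the machine halts, and $C(T)\le R$ otherwise.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:shift} to the measurements of Theorem \ref{thm:gap}, with $q$ a sufficiently large power of two.
\end{IEEEproof}

\begin{theorem}\label{thm:many}
From a Turing machine and a rational $\eps\in(0,1)$ one can compute a compound channel $T$ of finitely many measurement channels such that $C(T)\ge1/\eps$ if the machine halts, and $C(T)\le\eps$ otherwise.
\end{theorem}
\begin{IEEEproof}
Take $\Gamma=4$ in Theorem \ref{thm:gap} and apply Theorem \ref{thm:amplify} with $m$ sufficiently large.
\end{IEEEproof}

\begin{remark}
The number of branches in Theorem \ref{thm:many} must grow as $\eps\to0$. Mixing the optimal ensembles of the branches gives $\min_tC(\mathcal N_t)/|T|\le C(T)\le\min_tC(\mathcal N_t)$, and the right side is computable by \cite{shor-eb}.
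\end{remark}

It is convenient to work with output entropies. Let $\mathsf T=\{\mathsf N_t\}$ be a finite family of measurements on $\hr$. For a state $\rho$ on $\hr^{\otimes n}$ let $H_t(\rho)$ be the entropy of the outcome of $\mathsf N_t^{\otimes n}$. For a probability vector $\mu$ put
\[h(\mathsf T):=\inf_{n,\rho}\max_t\frac{H_t(\rho)}n,\qquad h_\mu(\mathsf T):=\inf_{n,\rho}\sum_t\mu_t\frac{H_t(\rho)}n.\]
Tensor products of states show that the closure of the set of vectors $(H_t(\rho)/n)_t$ is convex. The minimax theorem therefore gives
\begin{equation}\label{eq:minimax}
h(\mathsf T)=\max_\mu h_\mu(\mathsf T).
\end{equation}

The next lemma uses a device of Shor \cite{shor-eq}. Embed the outcomes in $\mathbb Z_q$. Let $\mathsf T^+$ be the compound channel on $\hr\otimes\cc^q$ whose branch $t$ performs $\mathsf N_t$ on $\hr$, measures $\cc^q$ in the standard basis, and outputs the sum of the two results modulo $q$.

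\begin{lemma}\label{lem:shift}
$C(\mathsf T^+)=\log q-h(\mathsf T)$.
\end{lemma}
\begin{IEEEproof}
The ensemble $\rho\otimes|a\rangle\langle a|$ with uniform $a\in\mathbb Z_q^n$ has Holevo information $n\log q-H_t(\rho)$ on branch $t$. Conversely, in any ensemble condition on the label and on the measured value of $a$. The remaining state on $\hr^{\otimes n}$ does not depend on $t$. So the $\mu$-average of the Holevo informations is at most $n(\log q-h_\mu(\mathsf T))$. Now use (\ref{eq:capacity}) and (\ref{eq:minimax}).
\end{IEEEproof}

\section{Three Measurements from a Subgroup Test}\label{sec:construction}
Let $B_r$ be the set of reduced words of length at most $r\ge1$ in the free group on a finite nonempty set $\Sigma$. A \emph{test} is a family $\mathcal G$ of subsets of $B_r$. If the group acts on a finite nonempty set, call a point $i$ \emph{good} when $\{w\in B_r:wi=i\}\in\mathcal G$.

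\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick \cite{bclv,bcv}]\label{thm:bclv}
From a Turing machine one can compute $\Sigma$, $r$, $\mathcal G$ and a rational $\lambda>0$ with the following property. If the machine halts, some finite action has only good points. Otherwise, in every finite action at least a fraction $\lambda$ of the points are not good.
\end{theorem}

This is \cite[Theorems 7.3 and 7.4]{bclv} together with \cite[Theorem 2.31]{bcv}, where $\mathcal G$ consists of the patterns that pass all challenges of positive probability. See also \cite[Proposition 2]{xiao}. We fix such a test until the end of Section \ref{sec:three}. Constants in $O(\cdot)$ depend only on the test and are computable from it.

\subsection{Cells and Assemblies}
We first turn the test into a count of connected components. Put $B:=B_{2r}$. A \emph{type} is a map $\ell:B\to\{1,\ldots,|B|\}$ with $\{w\in B_r:\ell(w)=\ell(1)\}\in\mathcal G$.\footnote{If there is no type, the proof of Lemma \ref{lem:assembly} shows that the machine does not halt. The reduction can then output three measurements that produce pure noise.} A \emph{cell} of type $\ell$ has \emph{colour} $\ell(1)$. For each $g\in\Sigma$ it has an out-port and an in-port, with respective \emph{labels}
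\[\big(g,(\ell(wg))_w\big)\quad\text{and}\quad\big(g,(\ell(w))_w\big),\]
where $w$ ranges over the words with $w,wg\in B$. The \emph{arrows} of these ports are $(\ell(1),g,\ell(g))$ and $(\ell(g^{-1}),g,\ell(1))$. Ports with the same label have the same arrow. Let $D_1,\ldots,D_k$ list all sets of at most $r$ triples (colour, generator, colour). A \emph{$d$-port} is a port whose arrow lies in $D_d$.

An \emph{assembly} consists of cells $1,\ldots,n$ of types $\ell_1,\ldots,\ell_n$ and a set of disjoint \emph{edges}, each pairing an out-port with an in-port of the same label. The other ports are \emph{free}. The \emph{level-$d$ graph} consists of all cells and the edges between $d$-ports. Let $\comp$ be the number of its connected components, summed over $d=1,\ldots,k$.

Regard $B$ as a tree in which the edge from $w$ to $gw$ carries the arrow $(\ell(w),g,\ell(gw))$. Keep the edges with arrow in $D_d$, and let $m_d(\ell)\le2r$ be the number of values of $\ell$ on the component of $1$. Set
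\[b:=\sum_{i=1}^n\sum_{d=1}^k\frac1{m_d(\ell_i)}.\]

\begin{lemma}\label{lem:assembly}
If the machine halts, some assembly without free ports has $\comp=b$. Otherwise every assembly with $u$ free ports satisfies
\[b-\comp\ge\gamma_0n-O(u),\qquad\gamma_0:=\frac{\lambda}{2r(2r+1)}.\]
\end{lemma}
\begin{IEEEproof}
Write $gi=j$ if the out-port $g$ of $i$ is joined to the in-port $g$ of $j$. Each generator then acts as a partial injection. Call $i$ regular if $wi$ is defined for all $w\in B$. At most $2r|B|u$ cells are irregular. For regular $i$, equality of labels along the walk gives $\ell_i(w)=\ell_{wi}(1)$. Hence $m_d(\ell_i)$ is the number of colours within distance $2r$ of $i$ in the level-$d$ graph. If $n_d(i)$ is the size of the component of $i$ in that graph, then
\begin{equation}\label{eq:count}
b-\comp=\sum_{i,d}\Big(\frac1{m_d(\ell_i)}-\frac1{n_d(i)}\Big).
\end{equation}
The terms with regular $i$ are nonnegative, and the others are at least $-1$.

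Suppose an action has only good points. Colour it greedily with $|B|$ colours so that distinct points at distance at most $2r$ differ, and let $\ell_i(w)$ be the colour of $wi$. This gives an assembly without free ports. A connected set of $2r+1$ cells would have $2r+1$ colours, whereas $D_d$ involves at most $2r$. So each component has at most $2r$ cells, all of different colours, and (\ref{eq:count}) vanishes.

Suppose the machine does not halt. Extend the partial injections to permutations. At least $\lambda n-O(u)$ cells are regular and not good. For each such $i$ there is $w\in B_r$ such that $wi\ne i$ has the colour of $i$. Let $D_d$ be the set of arrows along this walk. Then $m_d(\ell_i)<n_d(i)$, and the corresponding term in (\ref{eq:count}) is at least $1/(2r(2r+1))$.
\end{IEEEproof}

\subsection{The Measurements}
Assign to distinct labels distinct primes $p\equiv3\pmod4$ with $p>2\cdot3^k$. A port $v$ whose label has the prime $p=p_v$ carries the space $\cc^p$. Put $L_v:=\log p_v$ and $\omega:=e^{2\pi\mathrm i/p}$. Let $\varsigma_v=1$ for out-ports and $\varsigma_v=-1$ for in-ports. We denote by $X_v,Y_v,W_v\in\{0,\ldots,p-1\}$ the outcomes in the three mutually unbiased bases
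\[|j\rangle,\qquad p^{-1/2}\sum_x\omega^{jx}|x\rangle,\qquad p^{-1/2}\sum_x\omega^{\varsigma_vx^2+jx}|x\rangle\qquad(j\in\ff_p).\]
In addition a cell carries $k$ qubits, one for each level. The three measurements on a cell are as follows.
\begin{enumerate}
\item Measure $X$ on all ports. Then measure qubit $d$ with the Pauli observable $\sigma_x$ if the number of $d$-ports $v$ of the cell with $X_v<3^d$ is even, and with $\sigma_y$ otherwise. The qubit outcomes are called $V$.
\item Measure $Y$ on all ports and $\sigma_z$ on all qubits. The qubit outcomes are called $Z$.
\item Measure $W$ on all ports, and erase each result independently with probability $2/3$.
\end{enumerate}

Consider $n$ cells of fixed types, with set of ports $P$, and put $N:=\sum_{v\in P}L_v$. The \emph{excess entropies} of a joint state $\rho$ of these cells are
\begin{align*}
\ex_1(\rho)&:=H(X,V)-(N/2+kn-b),\\
\ex_2(\rho)&:=H(Y,Z)-(N/2+b),\\
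\ex_3(\rho)&:=\E_{S\sim1/3}H(W_S)-5N/18.
\end{align*}
No edges are given here. We shall have to find them in the state.

\section{Rigidity of the Uncertainty Relation}\label{sec:rigidity}
A \emph{line state} of two ports $v,w$ of equal dimension $p$ is a vector
\begin{equation}\label{eq:line}
p^{-1/2}\sum_{x\in\ff_p}\omega^{(\varsigma_v+\varsigma_wa^2)x^2+a''x}\,|x,\,ax+a'\rangle,\qquad a,a',a''\in\ff_p,\ a\ne0.
\end{equation}
A \emph{paired state} is a tensor product of line states on disjoint pairs of ports, of $|0\rangle$ on each unpaired port, and of an arbitrary joint state of all qubits.

In this section $\rho$ satisfies $\ex_t(\rho)\le\eps n$ for $t=1,2,3$. We write $\oo(n)$ for a bound $\eta(\eps)n$, where $\eta(\eps)\to0$ as $\eps\to0$ at a computable rate. The function $\eta$ does not depend on $n$, on the types, or on $\rho$. In particular $n$ need not be large.

\begin{theorem}[Rigidity]\label{thm:rigidity}
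There is a random paired state $\rho'$ of the same cells such that $\E\,\ex_1(\rho')$, $\E\,\ex_2(\rho')$ and the expected number of unpaired ports are all at most $\oo(n)$.
\end{theorem}

We collect the tools first. Let $X,Y$ be outcomes in mutually unbiased bases of an $m$-dimensional system, and let $A,A'$ be outcomes of measurements on two further, disjoint systems. The Maassen--Uffink inequality \cite{mu}, applied to the states conditioned on $(A,A')$, gives
\begin{equation}\label{eq:mu}
H(X|A)+H(Y|A')\ge\log m.
\end{equation}
For any finite family $(A_v)$, the chain rule in a random order gives the area formula (cf. \cite{akt})
\begin{equation}\label{eq:area}
\E_{S\sim s_0}H(A_S)=\sum_v\int_0^{s_0}\E_{S\sim s}H(A_v|A_{S\setminus v})\,ds.
\end{equation}
The next two lemmas are proved in the appendices. The first is known \cite{op}. The second is a version of the spectral argument for intersecting families \cite{friedgut}, combined with the theorem of Friedgut, Kalai and Naor \cite{fkn}.

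\begin{lemma}\label{lem:equality}
Let $X,Y$ be the outcomes in the standard and Fourier bases over $\ff_p^j$. If $H(X)+H(Y)=j\log p$, then the state is pure, and its amplitudes are proportional to $\idn\{x\in A\}\,\omega^{y_0\cdot x}$ for an affine subspace $A$ and some $y_0$.
\end{lemma}

\begin{lemma}\label{lem:boolean}
Let $0<s\le1/3$, and let $\phi\le f$ be $\{0,1\}$-valued functions on the subsets of a finite nonempty set. Put each element independently into $S$, into $S'$ or into neither, with probabilities $s,s,1-2s$. Let $\alpha:=\E\phi(S)$ and $\beta:=\E f(S)\phi(S')$. Then $\alpha\le s+\sqrt\beta$, and some element $j$ satisfies
\[\pp[f(S)\ne\idn\{j\in S\}]\le C_s(\beta+|\alpha-s|)^{1/2}.\]
The constant $C_s$ has a computable bound on each interval $[\theta,1/3]$ with $\theta>0$.
\end{lemma}

Compactness is used twice below, each time for a nonnegative combination of Shannon entropies of one or two ports whose zeros form a known finite set of states. A small value forces the state to be close to that set. The modulus can be computed by searching finer and finer grids.

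\subsection{Each Port Is Predicted by One Other Port}
When a port $v$ is fixed, $S$ denotes a subset of $P\setminus v$, and $\bar S:=P\setminus(S\cup v)$. Put
\[\Delta_v(S):=H(X_v|X_S)+H(Y_v|Y_{\bar S},Z)-L_v\ge0.\]
Given $X$, the bases of $V$ and $Z$ are mutually unbiased, so $H(V|X)+H(Z)\ge kn$. Together with (\ref{eq:area}) this gives
\begin{equation}\label{eq:tight}
\sum_v\int_0^1\E_{S\sim s}\Delta_v(S)\,ds=H(X)+H(Y|Z)-N\le2\eps n.
\end{equation}
For outcomes of positive probability define
\begin{align*}
f_v(S,x)&:=\idn\{H(X_v|X_S=x_S)<L_v/2\},\\
f'_v(\bar S,y,z)&:=\idn\{H(Y_v|Y_{\bar S}=y_{\bar S},Z=z)<L_v/2\},\\
\iota_v(S,x)&:=-\log\pp(x_v|x_S).
\end{align*}
Let $\hat Y_v$ be the most likely value of $Y_v$ given $(Y_{\bar S},Z)$, and set
\begin{align*}
\delta_v(S):={}&\pp[f_v(S,X)=f'_v(\bar S,Y,Z)]+\pp[f'_v(\bar S,Y,Z)=1,\ \hat Y_v\ne Y_v]\\
&+\E\big(\iota_v(S,X)-L_v(1-f_v(S,X))\big)^2.
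\end{align*}
The first term refers to the joint measurement of $X_S$, $Y_{\bar S}$ and $Z$. The most likely value of $X_v$ given $X_S$ is correct whenever $\iota_v(S,X)<1$. So the probability that $f_v(S,X)=1$ and this guess is wrong is also at most $\delta_v(S)$.

\begin{lemma}\label{lem:local}
$\sum_v\int_0^1\E_{S\sim s}\delta_v(S)\,ds=\oo(n)$.
\end{lemma}
\begin{IEEEproof}
Let $\tau$ be the state of $v$ given $(X_S,Y_{\bar S},Z)$. Then
\[\Delta_v(S)=I(X_v;Y_{\bar S},Z|X_S)+I(Y_v;X_S|Y_{\bar S},Z)+\E\big[H(X_v)_\tau+H(Y_v)_\tau-L_v\big].\]
Suppose this is small. By Lemma \ref{lem:equality} with $j=1$ and compactness, $\tau$ is with high probability close to a vector of the $X$-basis or of the $Y$-basis. By Pinsker's inequality, the two outcome distributions of $\tau$ are with high probability close to the law of $X_v$ given $X_S$ and the law of $Y_v$ given $(Y_{\bar S},Z)$. Thus one of these laws is nearly a point mass and the other is nearly uniform. Hence $\delta_v(S)\to0$ uniformly as $\Delta_v(S)\to0$. Since $\delta_v(S)=O(1)$, the claim follows from (\ref{eq:tight}).
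\end{IEEEproof}

The third measurement now shows that predictability is due to a single port, which may for the moment depend on the outcome $x$.

\begin{lemma}\label{lem:partner}
Fix $\theta\in(0,1/6]$. There are $s\in[\theta,2\theta]$ and maps $\pi_x:P\to P$ without fixed points such that, for $S\sim s$, the sums
\begin{equation}\label{eq:partner}
\sum_v\E\delta_v(S),\quad\sum_v\pp\big[f_v(S,X)\ne\idn\{\pi_X(v)\in S\}\big],\quad\sum_v\E\big(\iota_v(S,X)-L_v\idn\{\pi_X(v)\notin S\}\big)^2
\end{equation}
are $\oo(n)$, at a rate that may depend on $\theta$.
\end{lemma}
\begin{IEEEproof}
Put $\phi_v(S,x):=f_v(S,x)(1-f_v(\bar S,x))$. We claim that
\begin{equation}\label{eq:third}
H(W_v|W_S)\ge L_v\big(1-\E\phi_v(S,X)\big)-\eta,
\end{equation}
where $\eta\to0$ uniformly as $\delta_v(S)+\delta_v(\bar S)\to0$.

Let $\psi$ purify $\rho$, and let $F$ and $F'$ be the projections onto the events $f_v(S,X)=1$ and $f'_v(\bar S,Y,Z)=1$. They act on disjoint systems, and
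\begin{equation}\label{eq:swap}
\|(\idn-F')\psi-F\psi\|^2\le\delta_v(S).
\end{equation}
Consider the following measurement on $\bar S$ and the qubits. First test $F'$. If the test succeeds, measure $(Y_{\bar S},Z)$ and guess $Y_v$. If it fails, measure $X_{\bar S}$; then guess $X_v$ if $f_v(\bar S,X)=1$, and abstain otherwise.

A wrong guess in the first case has probability at most $\delta_v(S)$. In the second case the unnormalized state is $(\idn-F')\psi$. By (\ref{eq:swap}) we may replace it by $F\psi$, changing probabilities by at most $2\sqrt{\delta_v(S)}$. As $F$ is diagonal in the $X$-basis, for $F\psi$ a wrong guess has probability at most $\delta_v(\bar S)$, and abstention has probability $\E\phi_v(S,X)$. Now condition $H(W_v|W_S)$ on the outcome of this measurement. For each outcome with a guess, apply (\ref{eq:mu}) to $W_v$ and the guessed variable. Fano's inequality yields (\ref{eq:third}).

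For $s\le1/3$ let $\alpha_{v,s}(x)$ and $\beta_{v,s}(x)$ be the quantities of Lemma \ref{lem:boolean} for $\phi_v(\cdot,x)\le f_v(\cdot,x)$. If $\phi_v(S',x)=1$, the entropy of $X_v$ given $x_{\overline{S'}}$ is at least $L_v/2$. Since $S\subset\overline{S'}$ and conditioning reduces entropy,
\[\tfrac12L_v\,\E\beta_{v,s}(X)\le\E\big[f_v(S,X)\,\iota_v(S,X)\big]\le\E\sqrt{\delta_v(S)}.\]
By Lemmas \ref{lem:local} and \ref{lem:boolean}, both $\beta_{v,s}$ and $(\alpha_{v,s}-s)_+$ therefore contribute $\oo(n)$ after averaging over $X$, summing over $v$ and integrating over $s\le1/3$.

On the other hand $\int_0^{1/3}(1-s)\,ds=5/18$. So (\ref{eq:area}), (\ref{eq:third}) and $\ex_3\le\eps n$ imply
\[\sum_vL_v\int_0^{1/3}\E\big(\alpha_{v,s}(X)-s\big)\,ds\ge-\oo(n).\]
Consequently
\[\sum_v\int_0^{1/3}\E\big(|\alpha_{v,s}(X)-s|+\beta_{v,s}(X)+\delta_v(S)\big)\,ds=\oo(n).\]
Choose $s\in[\theta,2\theta]$ at which the summed integrand is at most its mean over that interval. Let $\pi_x(v)$ be the element supplied by Lemma \ref{lem:boolean}. This bounds the first two sums in (\ref{eq:partner}), and the third is bounded by a constant times their total.
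\end{IEEEproof}

\subsection{A Sparse Sample Reveals the Matching}
We shall use a simple fact about small changes. If $j$ ports are measured or reset, the outcomes of the untouched cells keep their joint law. By concavity, the expected excess entropies of the resulting conditional states exceed the original ones by at most $O(j)$.

For a pair $e=\{v,w\}$ of ports of equal dimension, write $L_e:=L_v$ and $\zeta_e:=H(X_v|X_w)+H(X_w|X_v)$.

\begin{lemma}\label{lem:matching}
There is a random state $\rho_1$, together with a random set $\mathcal M$ of disjoint pairs of ports of equal dimension, with the following properties. We have $\E\,\ex_t(\rho_1)\le\oo(n)$ for $t=1,2,3$. If $u$ counts the unpaired ports and $\zeta:=\sum_{e\in\mathcal M}\zeta_e(\rho_1)$, then $\E(u+\zeta)=\oo(n)$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta$ and take $s$ and $\pi_x$ from Lemma \ref{lem:partner}. Rates may depend on $\theta$ until the last step.

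\emph{Step 1: $\pi_X$ is nearly an involution.} For $S\sim s$ in $P\setminus\{v,w\}$ put
\[M_{vw}(x):=\E_S\big[\iota_v(S,x)-\iota_v(S\cup w,x)\big]=\E_S\log\frac{\pp(x_v,x_w|x_S)}{\pp(x_v|x_S)\,\pp(x_w|x_S)}.\]
This is symmetric in $v$ and $w$. Apply Bessel's inequality, for the orthonormal functions $(\idn\{w\in S\}-s)/\sqrt{s(1-s)}$, to the third sum in (\ref{eq:partner}). It gives
\[\E\sum_{v\ne w}\big(M_{vw}(X)-L_v\idn\{w=\pi_X(v)\}\big)^2=\oo(n).\]
By symmetry,
\[\E\sum_{v\ne w}\big(L_v\idn\{w=\pi_X(v)\}-L_w\idn\{v=\pi_X(w)\}\big)^2=\oo(n).\]
Let $\mathcal M_x$ consist of the pairs of ports of equal dimension that $\pi_x$ exchanges. There are only finitely many possible values $L_v$, so each port not covered by $\mathcal M_X$ contributes at least a fixed positive constant to the last sum. The expected number of such ports is thus $\oo(n)$.

\emph{Step 2: the predictability pattern has small entropy.} Let $R\sim s$ in $P$, with complement $R^c$. For fixed $R$,
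\begin{align*}
H(X)+H(Y|Z)={}&I(X_R;Y_{R^c},Z)+\big[H(X_R|Y_{R^c},Z)+H(Y_R|Y_{R^c},Z)\big]\\
&+\big[H(X_{R^c}|X_R)+H(Y_{R^c}|Z)\big].
\end{align*}
By (\ref{eq:mu}) the brackets add up to at least $N$. So (\ref{eq:tight}) gives $I(X_R;Y_{R^c},Z)\le2\eps n$.

The vector $\Theta:=(f_v(R\setminus v,X))_{v\in P}$ is a function of $(R,X_R)$. The vector $\Theta':=(1-f'_v(R^c\setminus v,Y,Z))_{v\in P}$ is a function of $(R,Y_{R^c},Z)$. By (\ref{eq:partner}) they differ in $\oo(n)$ places on average. Fano's inequality gives
\[H(\Theta|R)\le I(\Theta;\Theta'|R)+H(\Theta|\Theta')=\oo(n).\]

\emph{Step 3: resampling preserves the matching.} Let $X'$ be a conditionally independent copy of $X$ given $(R,\Theta)$. Then $(R,X')$ has the law of $(R,X)$ and yields the same $\Theta$. Each of $X$ and $X'$ is independent of $R$, so
\[I(R;X,X')=I(R;X'|X)\le I(X';R,X)=I(X';X|R)=H(\Theta|R)=\oo(n).\]
Let $J$ be the set of ports covered by both $\mathcal M_X$ and $\mathcal M_{X'}$, with different partners. A port belongs to at most two of the sets $\{\pi_X(v),\pi_{X'}(v)\}$, $v\in J$. So we can select at least $|J|/3$ disjoint ones, as a function of $(X,X')$.

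Call such a set split if $R$ contains exactly one of its elements. Under the unconditional law of $R$ this has probability $2s(1-s)$. Relative entropy with respect to a product law is superadditive. Hence Pinsker's inequality and the Cauchy--Schwarz inequality show that the expected number of selected sets that are split is at least
\[\tfrac23s(1-s)\,\E|J|-\sqrt{|P|\,I(R;X,X')}.\]
If the set belonging to $v$ is split, then $\Theta_v$ differs from $\idn\{\pi_X(v)\in R\}$ or from $\idn\{\pi_{X'}(v)\in R\}$. By (\ref{eq:partner}) this happens for $\oo(n)$ ports on average. Therefore $\E|J|=\oo(n)$.

\emph{Step 4: conditioning.} The variable $U:=(R,X_R,X')$ can be produced by measuring only the ports in $R$ and using classical randomness. Let $\rho_1$ be the resulting state given $U$, and put $\mathcal M:=\mathcal M_{X'}$. The law of $X$ in $\rho_1$ is its conditional law given $U$.

For $\{v,w\}\in\mathcal M$, guess $X_v$ to be its most likely value given $X_{(R\setminus v)\cup w}$ under the original law. This guess uses only $U$ and $X_w$. It is correct if $w=\pi_X(v)$ and $\iota_v((R\setminus v)\cup\pi_X(v),X)<1$. By Steps 1 and 3, the first condition fails for $\oo(n)$ ports on average. For the second,
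\[\pp\big[\iota_v(S\cup\pi_X(v),X)\ge1\big]\le s^{-1}\,\E\big[\idn\{\pi_X(v)\in S\}\,\iota_v(S,X)^2\big],\]
and the sum over $v$ is $\oo(n)$ by (\ref{eq:partner}). Fano's inequality gives $\E\zeta=\oo(n)$.

Finally $\E\,\ex_t(\rho_1)\le\eps n+O(\theta n)$. Choosing first $\theta$ and then $\eps$ small proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rigidity}}
Fix a value of $(\rho_1,\mathcal M)$ and put $\Lambda:=\sum_{e\in\mathcal M}L_e=N/2-O(u)$. For $S\sim1/3$ in $P$, let $S_2$ be the union of the pairs contained in $S$. Let $S_1$ consist of the paired ports in $S$ whose partners are outside $S$. Apply (\ref{eq:mu}) to $S_1$, with side information $W_{S_2}$ and the $X$-outcomes of these partners. This gives
\[H(W_S)\ge H(W_{S_2})+\sum_{v\in S_1}L_v-\zeta.\]
The sum has expectation $4\Lambda/9$, while $\E H(W_S)=5\Lambda/9+\ex_3(\rho_1)+O(u)$. Hence
\begin{equation}\label{eq:pairs}
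\E_SH(W_{S_2})\le\Lambda/9+\ex_3(\rho_1)+\zeta+O(u).
\end{equation}

For a state of a pair $e=\{v,w\}$ define $\Phi:=H(W_e)-L_e+2\zeta_e$. Then
\[\Phi\ge\big[H(W_e)+H(X_e)-2L_e\big]+\big[L_e-H(X_v)\big]+\zeta_e,\]
and all three terms are nonnegative. The $W$-basis is the Fourier basis multiplied by a diagonal quadratic phase. So Lemma \ref{lem:equality} shows that the zeros of $\Phi$ are the line states (\ref{eq:line}).

The set $S_2$ contains each pair independently with probability $1/9$. Apply (\ref{eq:area}) to the family $(W_e)_{e\in\mathcal M}$. Since conditioning does not increase $\zeta_e$ on average, (\ref{eq:pairs}) and Lemma \ref{lem:matching} give
\[\int_0^{1/9}\E\sum_{e\in\mathcal M}\Phi\big(\text{state of $e$ given $W_{\mathcal R\setminus e}$}\big)\,ds\le\oo(n),\]
where $\mathcal R\sim s$ in $\mathcal M$. For any $\theta\le1/9$ there is thus an $s\le\theta$ at which the integrand is at most $\oo(n)/\theta$.

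Measure $W$ on the pairs in $\mathcal R\sim s$ and remove them from $\mathcal M$; this is the pinning device of \cite{montanari}. Reset all unpaired ports to $|0\rangle$. Choosing first $\theta$ and then $\eps$ small, we see that the expected values of $u$, of the excess entropies, and of $\sum_e\Phi$ are now at most $\oo(n)$. By compactness, the distances of the remaining pair marginals from line states have expected sum $\oo(n)$.

Replace these pairs one at a time by the nearest line states, telescoping as in \cite{ls}. A replacement leaves the joint marginal of all other systems unchanged. If the pair marginal is within trace distance $\eta$ of its line state, which is pure, then the global state moves by $O(\sqrt\eta)$. The outcome entropy of the cells not meeting the pair stays the same. By continuity of conditional entropy \cite{af}, the conditional outcome entropy of the at most two other cells changes by an amount that tends to zero with $\eta$, uniformly in $n$. This amount is also $O(1)$. The expected total change of $\ex_1$ and $\ex_2$ is therefore $\oo(n)$. The final state is a paired state. \hfill$\blacksquare$

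\section{Capacity with Three Branches}\label{sec:three}
\subsection{The Direct Part}
\begin{theorem}[Direct Part]\label{thm:direct}
If the machine halts, there are cells and a state with $\ex_t\le0$ for $t=1,2,3$.
\end{theorem}
\begin{IEEEproof}
Take the assembly of Lemma \ref{lem:assembly} with $\comp=b$. Put $p^{-1/2}\sum_x|x,x\rangle$ on each edge. For each level $d$ and each component of the level-$d$ graph, put $(|0\ldots0\rangle+|1\ldots1\rangle)/\sqrt2$ on its level-$d$ qubits.

On an edge $\{v,w\}$ we have $X_v=X_w$, $Y_v=-Y_w$ and, because the signs are opposite, $W_v=-W_w$. Each of these outcomes is uniform. So $H(X)=H(Y)=N/2$. An edge meets $S\sim1/3$ with probability $5/9$, whence $\ex_3=0$. Also $H(Z)=\comp$, whence $\ex_2=0$.

The $d$-ports of a component are paired among themselves and have equal $X$-values within each pair. So an even number of its qubits is measured with $\sigma_y$. The product of their outcomes is then determined by $X$. Thus $H(V|X)\le kn-\comp$ and $\ex_1\le0$.
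\end{IEEEproof}

\subsection{The Converse}
\begin{theorem}[Converse]\label{thm:converse}
One can compute a rational $\gamma>0$ such that, if the machine does not halt, every state of $n$ cells of any types satisfies $\max_t\ex_t\ge\gamma n$.
\end{theorem}
\begin{IEEEproof}
Consider first a paired state with $u$ unpaired ports. Call a pair proper if $\varsigma_v+\varsigma_wa^2=0$ in (\ref{eq:line}), and let $u'$ count the other pairs. Equal dimensions mean equal labels. Since $-1$ is not a square modulo $p$, a proper pair has opposite signs. So the proper pairs form an assembly with $u+2u'$ free ports.

We have $H(Y_e)=L_e$ for a proper pair. For any other pair $H(Y_e)=2L_e$, since the Fourier amplitudes are Gauss sums of constant modulus. Put $\Omega:=H(V|X)+H(Z)-kn\ge0$. The ports are independent of the qubits, and $H(X)=N/2-O(u)$. Therefore
\begin{equation}\label{eq:paired}
u'+\Omega\le\ex_1+\ex_2+O(u),\qquad b-H(Z)\le\ex_1+O(u).
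\end{equation}
We claim that
\begin{equation}\label{eq:components}
H(Z)\le\comp+p_{\max}\Omega,
\end{equation}
where $p_{\max}$ is the largest of the primes.

Order the qubits by increasing level. Within a level, list each component so that every cell but the last has a neighbour later in the list; removing leaves of a spanning tree gives such an order. For a qubit $j$ and a value $x$ of $X$ put
\[\Omega_j(x):=H(V_j|V_{<j},X=x)+H(Z_j|Z_{>j})-1.\]
This is nonnegative by (\ref{eq:mu}), and $\sum_j\E\Omega_j(X)=\Omega$.

Suppose $j$ has level $d$ and is not last in its component. Then a $d$-port $v$ of its cell is paired with a port $w$ of a later cell, and $X_w=aX_v+a'$. At most $2\cdot3^{d-1}$ values of $X_v$ make $X_v$ or $X_w$ smaller than $3^{d-1}$. As $p_v>2\cdot3^d$, the other values include one below $3^d$ and one that is at least $3^d$. Fix the outcomes on all other pairs, and let $x,x'$ be the two resulting values of $X$.

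The qubits before $j$ are measured in the same bases under $x$ and $x'$. Qubit $j$ is measured with $\sigma_x$ under one and with $\sigma_y$ under the other. Every qubit state satisfies $H(\sigma_x)+H(\sigma_y)+H(\sigma_z)\ge2$ \cite{sanchez}. Applied to the state of $j$ given $(V_{<j},Z_{>j})$, this yields
\[H(Z_j|Z_{>j})\le\Omega_j(x)+\Omega_j(x').\]
Since $X_v$ is uniform and independent of the other pairs, averaging gives $H(Z_j|Z_{>j})\le p_v\,\E\Omega_j(X)$. Each of the $\comp$ remaining qubits contributes at most one bit to $H(Z)$. This proves (\ref{eq:components}).

Lemma \ref{lem:assembly}, (\ref{eq:paired}) and (\ref{eq:components}) give a computable constant $C$ such that every paired state satisfies
\[\gamma_0n\le\ex_1+C(\ex_1+\ex_2)+O(u).\]
If an arbitrary state has $\max_t\ex_t\le\eps n$, apply this to the random paired state of Theorem \ref{thm:rigidity} and take expectations. We obtain $\gamma_0n\le\oo(n)$, which is false for a computable value $\eps=\gamma>0$.
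\end{IEEEproof}

It remains to let the sender choose the types.

\begin{theorem}\label{thm:gap}
From a Turing machine and an integer $\Gamma\ge1$ one can compute a family $\mathsf T$ of three measurements and an integer $c\ge0$ such that $h(\mathsf T)\le c$ if the machine halts, and $h(\mathsf T)\ge c+\Gamma$ otherwise.
\end{theorem}
\begin{IEEEproof}
For fixed types, the outcome entropy of measurement $t$ equals $\ex_t+\sum_ic_t(\ell_i)$ with computable numbers $c_t(\ell)$. For $t=3$ these include the entropy of the erasure pattern. Choose an integer $c_0$ larger than all of them.

Let $\hr$ be the direct sum of the cell spaces over all types. The measurement $\mathsf N_t$ determines the type $\ell$ and performs measurement $t$ on the cell. It reports $\ell$, the outcome, and a fresh noise symbol. The noise has rational probabilities, and its entropy is within $\gamma/4$ of $c_0-c_t(\ell)$. For any state $\rho$ on $\hr^{\otimes n}$,
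\[\big|H_t(\rho)-H(\ell_1,\ldots,\ell_n)-\E\,\ex_t-nc_0\big|\le n\gamma/4,\]
where $\E$ averages over the measured types and the corresponding conditional states.

If the machine halts, Theorem \ref{thm:direct} gives $h\le c_0+\gamma/4$. Suppose it does not. Tensor products show that the closure of the set of vectors $(\ex_t/n)_t$ is convex. So Theorem \ref{thm:converse} gives $\max_t\E\,\ex_t\ge\gamma n$, and $h\ge c_0+3\gamma/4$.

Replacing each $\mathsf N_t$ by $\mathsf N_t^{\otimes j}$ multiplies $h$ by $j$. A sufficiently large $j$ gives the stated gap.
\end{IEEEproof}

\begin{corollary}\label{cor:uncertainty}
No algorithm, given three POVMs of arbitrary finite dimension and rational weights $\mu$, approximates within a fixed additive error the best constant $h_\mu$ such that $\sum_t\mu_tH_t(\rho)\ge nh_\mu$ for all $n$ and $\rho$.
\end{corollary}
\begin{IEEEproof}
The function $\mu\mapsto h_\mu$ is Lipschitz with a known constant. By (\ref{eq:minimax}), such an algorithm would approximate $h$, contrary to Theorem \ref{thm:gap}.
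\end{IEEEproof}

\section{Amplification of the Gap}\label{sec:amplify}
The two capacities in Theorem \ref{thm:three} may have a ratio close to one. To separate them further we hash the outcomes, in the spirit of the leftover hash lemma \cite{ill}. The difficulty is that a memoryless channel must hash each use separately, whereas an entangled input can distribute its entropy unevenly over the uses.

\begin{theorem}\label{thm:amplify}
Let $\mathsf T$ be a finite family of measurements with outcome set $\mathcal Y$, and let $c\ge0$ and $m\ge1$ be integers. One can construct a compound channel $T$ of $|\mathsf T|^m$ measurement channels such that
\begin{enumerate}
\item $h(\mathsf T)\le c$ implies $C(T)\ge m$;
\item $h(\mathsf T)\ge c+4$ implies $C(T)\le|\mathcal Y|e^{-m/|\mathcal Y|}+\log(1+2^{-m})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $K:=m(c+1)$. For $t=(t_1,\ldots,t_m)$ consider the following measurement on $\hr^{\otimes m}$. Perform $\mathsf N_{t_1}\otimes\cdots\otimes\mathsf N_{t_m}$ with result $y$, draw a uniformly random function $G:\mathcal Y^m\to\{0,1\}^K$, and report $(G,G(y))$. Let $T$ arise from this family by Lemma \ref{lem:shift}, with $q$ the number of pairs consisting of a function and a $K$-bit string.

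In $n$ uses the unhashed results form an $n\times m$ array $(Y_{ij})$ with rows $Y_i$ and law $P_t$. Set
\[D_t(\rho):=nK-H\big(G_1(Y_1),\ldots,G_n(Y_n)\,\big|\,G_1,\ldots,G_n\big).\]
Then $C(T)=\sup_{n,\rho}\min_tD_t(\rho)/n$. If $h(\mathsf T)\le c$, put a nearly optimal state for $\mathsf T$ in each column. This gives $C(T)\ge K-mc=m$.

Now let $h(\mathsf T)\ge c+4$, and fix $n$ and $\rho$. Compare the array with an independent copy of it. Each row in which they differ has equal hash values with probability $2^{-K}$. Summing over the set $I$ of agreeing rows and applying Jensen's inequality, we get
\begin{equation}\label{eq:hash}
D_t(\rho)\le\E\log\sum_{I\subset\{1,\ldots,n\}}P_t(Y_I)\,2^{K|I|}.
\end{equation}
By (\ref{eq:minimax}) there is $\mu$ with $h_\mu\ge c+4$. We bound the average of (\ref{eq:hash}) over independent $t_1,\ldots,t_m$ with law $\mu$.

Reveal the columns in turn. Condition on the history before column $j$, which does not include $t_j$. Let $\bar H(I)$ be the entropy of the entries of column $j$ in the rows $I$, given $t_j$ and averaged over $t_j$. The definition of $h_\mu$ gives $\bar H(I)\ge(c+4)|I|$.

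An ordering of the rows assigns to each row its increment of $\bar H$. Given nonnegative weights on the rows, order them by decreasing weight, as in the greedy algorithm of \cite{edmonds}. Summation by parts shows that the weighted mean of the increments is at least $c+4$. By the minimax theorem there is a random ordering in which \emph{every} row has expected increment at least $c+4$. Draw this ordering, independently of $t_j$, and reveal column $j$ accordingly. The orderings do not affect the law $P_t$ of the array.

Let $\iota_{ij}$ be minus the logarithm of the conditional probability of $Y_{ij}$ given everything revealed before it, including $t_j$. Given the history before column $j$, it has mean at least $c+4$ and second moment at most $2|\mathcal Y|$. With $\nu:=1/|\mathcal Y|$, the conditional mean of $e^{-\nu\iota_{ij}}$ is therefore at most
\[1-\nu(c+4)+\nu^2|\mathcal Y|\le e^{-\nu(c+3)}.\]
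Hence $\iota_i:=\sum_j\iota_{ij}$ satisfies
\begin{equation}\label{eq:tail}
\E(K+m-\iota_i)_+\le\nu^{-1}\,\E e^{\nu(m(c+2)-\iota_i)}\le\nu^{-1}e^{-\nu m}.
\end{equation}

For fixed $I$, the variable $Q_I:=P_t(Y_I)\,2^{\sum_{i\in I}\iota_i}$ has expectation at most one. Indeed, the second factor cancels the conditional probabilities of all entries in the rows $I$. For fixed $t$ and $y_I$, the remaining conditional probabilities of entries and orderings sum to at most one. What is left is $\sum_{y_I}P_t(y_I)=1$.

Finally,
\[P_t(Y_I)\,2^{K|I|}\le Q_I\,2^{-m|I|}\,2^{\sum_{i=1}^n(K+m-\iota_i)_+}.\]
Insert this into (\ref{eq:hash}), and use (\ref{eq:tail}) and Jensen's inequality. We obtain $\E_tD_t(\rho)\le n\nu^{-1}e^{-\nu m}+n\log(1+2^{-m})$, which proves 2).
\end{IEEEproof}

\begin{corollary}\label{cor:blocklength}
Let $n_0(T)$ be any computable function of the description of a compound channel, and let $\eps\in(0,1)$ be rational. There is a compound channel $T$ of finitely many measurement channels with $C(T)\ge1/\eps$ and $C_1(T^n)/n\le\eps$ for all $n\le n_0(T)$.
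\end{corollary}
\begin{IEEEproof}
Suppose not, and apply Theorem \ref{thm:many} with $\eps/2$. The computable number $\max_{n\le n_0(T)}C_1(T^n)/n$ would exceed $\eps$ for halting machines and be at most $\eps/2$ for the others. This would decide the halting problem.
\end{IEEEproof}

\section{Averaged Channels}\label{sec:averaged}
A finite family $T$ and a probability vector $\mu$ define the averaged channel $\sum_t\mu_t\mathcal N_t^{\otimes n}$ of \cite{dd,bb}. Its only memory is a classical parameter that is drawn once and is never influenced by the input.

\begin{corollary}
Theorems \ref{thm:two}, \ref{thm:three} and \ref{thm:many} hold for the vanishing-error classical capacity of the averaged channels with uniform $\mu$.
\end{corollary}
\begin{IEEEproof}
The error of a code on the averaged channel lies between $1/|T|$ times its worst error on a branch and that worst error. So the averaged and the compound channel have the same capacity.
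\end{IEEEproof}

\section{Conclusion}
The regularization in (\ref{eq:capacity}) cannot be replaced by any algorithm, even when each branch has a single-letter capacity and a classical output. Three branches suffice for this, and two entanglement-breaking branches do not. Our theorems concern algorithms that receive the channel as input. We have not exhibited one fixed triple of measurements whose capacity is a noncomputable number, and we make no claim about fixed dimensions.

The difference between two and three branches is already visible for a qubit, through G\"uhne's example \cite{schwonnek}. Let $T$ consist of the three Pauli measurements. The relation $H(\sigma_x)+H(\sigma_y)+H(\sigma_z)\ge2$ gives $C_1(T)\le1/3$, and the six Pauli eigenstates attain this value. The four Bell states carry one bit in two uses of any branch, and (\ref{eq:mu}) allows no higher rate. Thus $C(T)=1/2$. Here it is immaterial which channel uses are paired. In our construction the best pairing has to pass a subgroup test.

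\appendices
\section{Proof of Lemma \ref{lem:equality}}
We use the standard interpolation argument. Put $m:=p^j$. Consider first a unit vector with amplitudes $a_x$ and Fourier amplitudes $b_y$, supported on $A$ and $A'$ respectively. Define
\[F(z):=m^{(z-1)/2}\sum_{x\in A,\,y\in A'}\bar b_y|b_y|^z\,\omega^{-x\cdot y}\,a_x|a_x|^z.\]
We have $|F|\le1$ on $\mathrm{Re}\,z=0$ by unitarity, and on $\mathrm{Re}\,z=1$ by the triangle inequality. By the three-lines theorem $|F|\le1$ on the strip between these lines. Moreover $F(0)=1$, and $F'(0)$ is a multiple of $\log m-H(X)-H(Y)=0$. If $F$ were not constant, $F-1$ would vanish to a finite order of at least two at $0$. It would then have positive real part somewhere in the strip, which is impossible. Thus $F(1)=1$.

It follows that $\bar b_y\omega^{-x\cdot y}a_x>0$ on $A\times A'$. So the phase of $a_x$ is a constant times $\omega^{y_0\cdot x}$, for any $y_0\in A'$. Also $|a_x|=m^{-1/2}\sum_y|b_y|$ on $A$ and $|b_y|=m^{-1/2}\sum_x|a_x|$ on $A'$. Both moduli are therefore constant, and $|A||A'|=m$. Furthermore $(x-x')\cdot(y-y')=0$ for $x,x'\in A$ and $y,y'\in A'$. The sizes of the two affine hulls thus have product at most $m$, and $A$ equals its affine hull.

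For a mixed state, every unit vector in its support occurs in some pure-state decomposition, and so attains equality by concavity. Only finitely many rays do so. Hence the state is pure.

\section{Proof of Lemma \ref{lem:boolean}}
Let $\chi_j(S):=(\idn\{j\in S\}-s)/\sqrt{s(1-s)}$ and $\kappa:=s/(1-s)\le1/2$. Expand $\phi$ in the orthonormal basis of products $\prod_{j\in A}\chi_j$, and put $\Xi:=\sum_{|A|\ge2}\hat\phi(A)^2$. Since $\E\chi_j(S)\chi_j(S')=-\kappa$,
\[\beta\ge\E\phi(S)\phi(S')=\sum_A\hat\phi(A)^2(-\kappa)^{|A|}\ge\frac{\alpha(\alpha-s)}{1-s}+(\kappa-\kappa^3)\Xi.\]
This gives $\alpha\le s+\sqrt\beta$. With $\xi:=\beta+|\alpha-s|$ it also gives $\Xi=O(\xi)$. In this appendix the implied constants depend only on a lower bound for $s$.

Put $U:=(\phi-s)/\sqrt{s(1-s)}$, and let $U_1=\sum_ja_j\chi_j$ be its part of degree one. Then $\E(U-U_1)^2=O(\xi)$. Both $U$ and $\chi_j$ satisfy the equation $z^2=1+\tau z$, where $\tau:=(1-2s)/\sqrt{s(1-s)}\ge1/\sqrt2$. As $\E U=O(\xi)$, we get
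\[\E U^2=1+O(\xi),\qquad\E U^3=\tau+O(\xi),\qquad\E U_1^3=\tau\sum_ja_j^3.\]
By independence $\E U_1^4=O(1)$. So the Cauchy--Schwarz inequality gives $|\E U^3-\E U_1^3|=O(\sqrt\xi)$. Hence $\sum_ja_j^3\ge1-O(\sqrt\xi)$, while $\sum_ja_j^2\le1+O(\xi)$. Some $j$ therefore has $a_j\ge1-O(\sqrt\xi)$. For this $j$ we have $\E(U-\chi_j)^2=O(\sqrt\xi)$, that is,
\[\pp[\phi(S)\ne\idn\{j\in S\}]=O(\sqrt\xi).\]
Since $f\ge\phi$, the event $\{f(S)=0,\ j\in S\}$ has probability $O(\sqrt\xi)$. Finally,
\[\kappa\,\pp[f(S)=1,\ j\notin S]=\pp[f(S)=1,\ j\in S']\le\beta+O(\sqrt\xi),\]
which completes the proof.

\begin{thebibliography}{99}
\bibitem{bb} I. Bjelakovi\'c and H. Boche, ``Classical capacities of compound and averaged quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009; arXiv:0710.3027.
\bibitem{hastings} M. B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Physics}, vol. 5, 2009.
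\bibitem{shor-eb} P. W. Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels,'' \emph{J. Math. Phys.}, vol. 43, 2002.
\bibitem{bbt} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol. 30, 1959.
\bibitem{wolfowitz} J. Wolfowitz, ``Simultaneous channels,'' \emph{Arch. Rational Mech. Anal.}, vol. 4, 1960.
\bibitem{dd} N. Datta and T. C. Dorlas, ``The coding theorem for a class of quantum channels with long-term memory,'' \emph{J. Phys. A}, vol. 40, 2007.
\bibitem{dm} T. Dorlas and C. Morgan, ``The classical capacity of quantum channels with memory,'' arXiv:0902.2834.
\bibitem{schwonnek} R. Schwonnek, ``Additivity of entropic uncertainty relations,'' arXiv:1801.04602.
\bibitem{epg} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol. 9, 2018.
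\bibitem{bsp} H. Boche, R. F. Schaefer, and H. V. Poor, ``Communication under channel uncertainty: An algorithmic perspective and effective construction,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{xiao} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{wydaeghe} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{bclv} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{shor-eq} P. W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.}, vol. 246, 2004.
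\bibitem{mu} H. Maassen and J. B. M. Uffink, ``Generalized entropic uncertainty relations,'' \emph{Phys. Rev. Lett.}, vol. 60, 1988.
\bibitem{akt} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{op} M. \"Ozaydin and T. Przebinda, ``An entropy-based uncertainty principle for a locally compact abelian group,'' \emph{J. Funct. Anal.}, vol. 215, 2004.
\bibitem{friedgut} E. Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' \emph{Combinatorica}, vol. 28, 2008.
\bibitem{fkn} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, 2002.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
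\bibitem{ls} D. Leung and G. Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.}, vol. 292, 2009.
\bibitem{af} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, vol. 37, 2004.
\bibitem{sanchez} J. S\'anchez, ``Entropic uncertainty and certainty relations for complementary observables,'' \emph{Phys. Lett. A}, vol. 173, 1993.
\bibitem{ill} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. 21st ACM STOC}, 1989.
\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\end{thebibliography}

\end{document}
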